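\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\SetKw{DownTo}{down to}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Exam}[Thm]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathbf{a}}
\newcommand{\TFT}{\mathrm{TFT}}

\title{An in-place Truncated Fourier Transform in two sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnold proved that, over a commutative ring with $\tfrac12$ and suitable roots of unity, a Truncated Fourier Transform (TFT) of length $n$ can be computed and inverted in place with $\tfrac12 n\log n+\mathcal{O}(n)$ multiplications and $n\log n+\mathcal{O}(n)$ additions. The difficulty lies in a linear-time, in-place reduction modulo polynomials $z^{2^k}+1$. We give a simpler reduction, which sweeps once forward and once backward through the array and is proved correct by a single congruence. It uses fewer than $\tfrac52n$ additions and $\tfrac32n$ doublings, against Arnold's bounds of $3n$ additions and $2n$ doublings or halvings. Only its inverse needs $\tfrac12$.
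\end{abstract}

\section{Introduction}

Let $\R$ be a commutative ring, and let $f\in\R[z]$ have degree less than $n$. When $n$ is a power of two and $\R$ has suitable roots of unity, the radix-2 Fast Fourier Transform (FFT) evaluates $f$ at $n$ points within the array that holds $f$. For other $n$, padding with zeros can nearly double both the time and the space.

Van der Hoeven \cite{vdH} removed the jump in time with his Truncated Fourier Transform, which we call the \emph{bit-reversed} TFT. It and its inverse take $\tfrac12n\log n+\mathcal{O}(n)$ multiplications, but they still use a padded array. Harvey and Roche \cite{HR} made both in-place, with a larger constant in front of $n\log n$.

Mateer \cite{Mateer} chose other evaluation points. His \emph{cyclotomic} TFT reduces $f$ modulo $z^{n_i}+1$ for each term $n_i$ of the binary expansion of $n$, and then transforms each remainder. Sergeev \cite{Sergeev} carried out this reduction in place. Arnold \cite{Arnold} gave another in-place reduction, with at most $3n$ additions and $2n$ multiplications by $2^{\pm1}$ in either direction, and showed that a change of variable yields the bit-reversed TFT as well. Both reductions rest on a lemma that uses the binary digits of an exponent to decide how each coefficient of one remainder affects all later remainders.

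Coxon \cite{Coxon} later reproved Arnold's bounds for the bit-reversed TFT by modifying van der Hoeven's algorithm. He borrows array cells to hold values that fall outside the array, and restores them afterwards. His proof follows two nested families of index sets through three loops, two of which split into cases at every level.

We prove Arnold's theorem, for both transforms and in both directions, with neither the digit lemma nor borrowed cells. The idea is to leave each remainder unfinished until the next one is complete. In its unfinished form it carries everything that the next one needs from the earlier part of the array. The resulting reduction works over any commutative ring, and it is invertible when $2$ is a unit (Theorem~\ref{thm:reduce}). Given a root of $z^{n_1}+1$ in $\R$, where $n_1$ is the largest $n_i$, it yields the two transforms (Theorems~\ref{thm:cyc} and~\ref{thm:rev}).

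Sections~\ref{sec:prelim} and~\ref{sec:cyc} recall the standard tools and the earlier reductions. Section~\ref{sec:new} contains the new algorithm and its proof. Section~\ref{sec:rev} passes to the bit-reversed TFT by Arnold's change of variable, which we reprove. The only result we use from the literature is the in-place radix-2 FFT.

\section{Preliminaries}\label{sec:prelim}

Rings are commutative with identity, and logarithms are to base $2$. Subtractions count as additions. An algorithm is \emph{in-place} if it overwrites its input array with its output and otherwise stores only $\mathcal{O}(1)$ ring elements and $\mathcal{O}(1)$ integers of $\mathcal{O}(\log n)$ bits. Whenever we assume that $2$ is a unit, we take $\tfrac12$ as given.

\subsection{The Discrete Fourier Transform}

Fix $n\ge1$, and let $N=2^p$ be the least power of two greater than $n$. The transforms require an element $\omega\in\R$ with
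\[
\omega^{N/2}=-1 .
\]
If $2$ is a unit, every principal $N$-th root of unity qualifies, because then $0=\sum_{j<N}\omega^{jN/2}=\tfrac N2(1+\omega^{N/2})$.

For $0\le l<N$, let $[l]_p$ be the integer obtained by reversing the $p$ binary digits of $l$, and put $x_l=\omega^{[l]_p}$. The Discrete Fourier Transform of $f$, in bit-reversed order, is $(f(x_l))_{0\le l<N}$. Directly from the definition,
\begin{equation}\label{eq:mult}
x_{k+l}=x_kx_l\quad\text{if no binary digit is $1$ in both $k$ and $l$.}
\end{equation}
For a power of two $m<N$ we have $x_m=\omega^{N/(2m)}$. Together with \eqref{eq:mult}, this gives
\begin{equation}\label{eq:pow}
x_m^m=-1,\qquad x_l^m=1\quad(0\le l<m).
\end{equation}

\subsection{The Fast Fourier Transform}

Let $m=2k<N$ be a power of two, and write $g=g_0+z^kg_1$ with $\deg g_0,\deg g_1<k$. By \eqref{eq:mult} and \eqref{eq:pow},
\[
g(x_l)=(g_0+g_1)(x_l),\qquad g(x_{k+l})=(g_0-g_1)(x_kx_l)\qquad(0\le l<k).
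\]
The FFT therefore replaces $g$ by $g_0+g_1$ and $(g_0-g_1)(x_kz)$, and continues on both halves. Treating all subproblems of one size together avoids a stack, and lets the powers of $x_k$ be generated once per level. The inverse undoes the levels in reverse order and collects the factors $\tfrac12$ into one final scaling. This gives the following classical result; see also \cite[Section 2.3]{Coxon}.

\begin{Thm}[Cooley and Tukey \cite{CT}]\label{thm:fft}
Let $m<N$ be a power of two, and let $\deg g<m$. Given $\omega^{N/m}$, the values $g(x_0),\dots,g(x_{m-1})$ can be computed in place of $g$ with $m\log m$ additions and $\tfrac12m\log m+\mathcal{O}(m)$ multiplications. If $2$ is a unit, $g$ can be recovered in place within the same bounds.
\end{Thm}

\subsection{Truncated Fourier Transforms}

The bit-reversed TFT of a polynomial $f$ of degree less than $n$ is
\[
\TFT_{\omega,n}(f)=\bigl(f(x_l)\bigr)_{0\le l<n}.
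\]
If $n$ is a power of two, Theorem~\ref{thm:fft} already computes it, and only the $n$-th root of unity $\omega^2$ is needed.

\section{The cyclotomic TFT}\label{sec:cyc}

\subsection{Notation}

Write $n=n_1+\dots+n_s$, where $n_1>\dots>n_s$ are powers of two, so that $N=2n_1$. For $1\le i\le s$, put
\[
f_i=f\bmod(z^{n_i}+1),\qquad d_i=n_1+\dots+n_{i-1},\qquad n_i^*=n_{i+1}+\dots+n_s,
\]
and let $d_{s+1}=n$. Note that $n_i^*<n_i$. We call the $f_i$ the \emph{images} of $f$.

The element $\omega_i=x_{n_i}$ is a root of $z^{n_i}+1$. The cyclotomic TFT lists the values of $f$ at the odd powers of each $\omega_i$, in the following order:
\[
\TFT'_{\omega,n}(f)=\bigl(f(\omega_ix_l)\bigr)_{1\le i\le s,\ 0\le l<n_i}.
\]

\subsection{Discrete Weighted Transforms}\label{sec:dwt}

Let $m<N$ be a power of two, let $\deg g<m$, and let $\theta$ be a power of $\omega$. Replacing $g(z)$ by $g(\theta z)$ takes at most $2m$ multiplications, in place. An FFT then produces $(g(\theta x_l))_{0\le l<m}$. This is the Discrete Weighted Transform (DWT) with weight $\theta$ \cite{CF}. Given $\theta^{\pm1}$ and $\omega^{N/m}$, it obeys the bounds of Theorem~\ref{thm:fft}, and so does its inverse when $2$ is a unit.

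If $\theta^{n_i}=-1$, then $(\theta x_l)^{n_i}=-1$ for $l<n_i$, by \eqref{eq:pow}. Hence
\begin{equation}\label{eq:eval}
f(\theta x_l)=f_i(\theta x_l)\qquad(0\le l<n_i),
\end{equation}
and a DWT of the image $f_i$ gives $n_i$ values of $f$. What remains is to compute the images.

\subsection{Earlier methods for computing the images}

Mateer repeatedly splits a residue modulo $z^{2m}-1$ into residues modulo $z^m-1$ and $z^m+1$. The former residue may have more coefficients than there are cells left for it, so this is not in-place. Sergeev keeps only as many of its coefficients as fit, and recovers the others from the images already found (we follow the account in \cite[Section 4.2]{Arnold}). Arnold divides successively by the $z^{n_i}+1$, and then turns each remainder into an image by adding selected coefficients of all earlier images \cite[Section 5]{Arnold}.

We keep Mateer's splitting and Arnold's division step. Repairing provisional values on a return pass also occurs in \cite[Section 3.2]{Coxon}, and inverting an in-place program one elementary update at a time is a standard device (see, for example, \cite{DG}). To our knowledge, the new ingredient is the choice of provisional values in Lemma~\ref{lem:key}, which lets each image be finished from the preceding block alone.

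\section{A two-sweep in-place cyclotomic TFT algorithm}\label{sec:new}

The array $\A$ initially holds the $n$ coefficients of $f$. Divide it into consecutive \emph{blocks} of lengths $n_1,\dots,n_s$. Let $B_i$ be the polynomial currently stored in block $i$, and let $T_i$ be the one stored in the tail after that block:
\[
B_i=\sum_{0\le j<n_i}\A(d_i+j)\,z^j,\qquad T_i=\sum_{0\le j<n_i^*}\A(d_{i+1}+j)\,z^j .
\]
We add an empty block $0$, with $n_0=d_0=0$ and $B_0=0$, whose tail $T_0$ is the whole array. At all times, $T_{i-1}=B_i+z^{n_i}T_i$ for $1\le i\le s$.

Cut $B_{i-1}$ into pieces of $n_i$ coefficients, so that $B_{i-1}=\sum_kz^{kn_i}P_k$ with $\deg P_k<n_i$. Put
\[
E_i=P_0+P_2+\cdots,\qquad O_i=P_1+P_3+\cdots .
\]
Then $B_{i-1}\equiv E_i+z^{n_i}O_i\pmod{z^{2n_i}-1}$. The polynomials $E_i$ and $O_i$ depend only on block $i-1$, and they are never stored.

\subsection{The forward sweep}

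For $i=1,\dots,s$, in this order, \emph{forward step $i$} performs
\begin{equation}\label{eq:fwd}
(B_i,\;T_i)\longleftarrow(B_i-T_i+E_i+O_i,\;2T_i).
\end{equation}

\begin{Lem}\label{lem:key}
Immediately after forward step $i$,
\[
f\equiv B_i+T_i\pmod{z^{n_i}-1}\qquad\text{and}\qquad f_i=B_i-2O_i .
\]
\end{Lem}

\begin{proof}
Let $m=n_i$, and let $u,t$ be the values of $B_i,T_i$ just before the step. At that moment $f\equiv B_{i-1}+T_{i-1}\pmod{z^{2m}-1}$. For $i=1$ this holds because $B_0=0$ and $T_0=f$. For $i>1$ it holds by induction, because $2m$ divides $n_{i-1}$. Thus
\[
f\equiv(u+E_i)+z^m(t+O_i)\pmod{z^{2m}-1}.
\]
Reducing modulo the two factors $z^m\mp1$ gives
\begin{align*}
f&\equiv u+t+E_i+O_i\pmod{z^m-1},\\
f&\equiv u-t+E_i-O_i\pmod{z^m+1}.
\end{align*}
After the step \eqref{eq:fwd}, the right-hand sides are $B_i+T_i$ and $B_i-2O_i$. The second has degree less than $m$, so it equals $f_i$.
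\end{proof}

\subsection{The backward sweep}

For $i=s,\dots,2$, in this order, \emph{backward step $i$} performs
\begin{equation}\label{eq:bwd}
B_i\longleftarrow B_i-2O_i .
\end{equation}
Every step between forward step $i$ and backward step $i$ writes only to blocks after block $i$. So $B_i$ and $O_i$ still have the values they had in Lemma~\ref{lem:key}, and \eqref{eq:bwd} writes $f_i$ to block $i$. No later step changes that block. Block $1$ already holds $f_1$, since $O_1=0$.

Procedure \texttt{TwoSweeps} spells out \eqref{eq:fwd} and \eqref{eq:bwd} coefficient by coefficient.

\begin{procedure}[ht]
\DontPrintSemicolon
\caption{TwoSweeps($\A$, $n$)}
\KwIn{An array $\A$ holding the $n$ coefficients of $f$.}
\KwResult{Block $i$ of $\A$ holds $f_i$, for $1\le i\le s$.}
\For{$i\leftarrow1$ \KwTo $s$}{
  \For{$0\le j<n_i^*$}{
    $\A(d_i+j)\mathrel{-{=}}\A(d_{i+1}+j)$\;\label{l:sub}
    $\A(d_{i+1}+j)\leftarrow2\,\A(d_{i+1}+j)$\;\label{l:dbl}
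  }
  \For{$0\le j<n_{i-1}$}{
    $\A(d_i+(j\bmod n_i))\mathrel{+{=}}\A(d_{i-1}+j)$\;\label{l:fold}
  }
}
\For{$i\leftarrow s$ \DownTo $2$}{
  \For{$0\le j<n_{i-1}$ with $\lfloor j/n_i\rfloor$ odd}{
    $\A(d_i+(j\bmod n_i))\mathrel{-{=}}2\,\A(d_{i-1}+j)$\;\label{l:fix}
  }
}
\end{procedure}

\begin{Exam}
Let $n=7=4+2+1$ and $f=a_0+\dots+a_6z^6$. The forward sweep leaves
\begin{align*}
B_1&=(a_0-a_4)+(a_1-a_5)z+(a_2-a_6)z^2+a_3z^3,\\
B_2&=(a_0+a_2+a_4-3a_6)+(a_1+a_3+a_5)z,\\
B_3&=a_0+a_1+\dots+a_6 .
\end{align*}
The backward sweep subtracts $2(a_1+a_3+a_5)$ from $B_3$, which gives $f(-1)$. It then subtracts $2\bigl((a_2-a_6)+a_3z\bigr)$ from $B_2$, which gives $f\bmod(z^2+1)$.
\end{Exam}

\subsection{Cost and inversion}

\begin{Thm}\label{thm:reduce}
Let $\R$ be any commutative ring, and let $f\in\R[z]$ have degree less than $n$. Procedure \texttt{TwoSweeps} computes $f_1,\dots,f_s$ in place of $f$ with fewer than $\tfrac52n$ additions, fewer than $\tfrac32n$ multiplications by $2$, and no other ring operations. If $2$ is a unit, $f$ can be recovered in place from $f_1,\dots,f_s$ with the same number of additions and fewer than $\tfrac32n$ multiplications by $2^{\pm1}$.
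\end{Thm}

\begin{proof}
Correctness was shown above. The $n_i$ and $d_i$ need no table: the $n_i$ are met in order by scanning the digits of $n$ in either direction, and $d_i=n-(n\bmod2n_i)$. So the procedure is in-place.

Lines \ref{l:sub} and \ref{l:dbl} each run $\sum_in_i^*<\sum_in_i=n$ times. Line \ref{l:fold} runs $\sum_in_{i-1}<n$ times, and line \ref{l:fix} runs half as often. The additions occur in lines \ref{l:sub}, \ref{l:fold} and \ref{l:fix}, and the doublings in lines \ref{l:dbl} and \ref{l:fix}. This gives the stated counts.

Each assignment either doubles a cell or adds to it a multiple of a different cell. To invert the procedure, run the assignments in reverse order, halving in line \ref{l:dbl} and changing the sign in the other three lines.
\end{proof}

\begin{Thm}\label{thm:cyc}
Let $\omega\in\R$ satisfy $\omega^{N/2}=-1$, and let $\deg f<n$. Then $\TFT'_{\omega,n}(f)$ can be computed in place of $f$ with $n\log n+\mathcal{O}(n)$ additions and $\tfrac12n\log n+\mathcal{O}(n)$ multiplications. If $2$ is a unit, the transform can be inverted in place within the same bounds.
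\end{Thm}

\begin{proof}
Run \texttt{TwoSweeps}, and apply to each block $i$ a DWT with weight $\omega_i$. By \eqref{eq:eval}, the result is $\TFT'_{\omega,n}(f)$. The bounds follow from Theorem~\ref{thm:reduce}, Section~\ref{sec:dwt} and $\sum_in_i\log n_i\le n\log n$. The constants required by the DWTs are $\mathcal{O}(s)$ powers of $\omega$, with exponents that may be reduced modulo $N$. Computing each by binary powering when it is needed adds $\mathcal{O}(\log^2n)$ multiplications in all. For the inverse, undo the DWTs and then \texttt{TwoSweeps}.
\end{proof}

\section{From the cyclotomic TFT to the bit-reversed TFT}\label{sec:rev}

After a rescaling of $z$, the evaluation points of the bit-reversed TFT become roots of the same polynomials $z^{n_i}+1$. This observation is Arnold's \cite[Section 6]{Arnold}, and our formulation is close to \cite[Lemma 2.6]{Coxon}. Put
\[
\Omega=\omega_1\cdots\omega_s,\qquad\theta_i=(\omega_i\cdots\omega_s)^{-1}.
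\]
By \eqref{eq:pow}, $\omega_i^{n_i}=-1$ and $\omega_j^{n_i}=1$ for $j>i$, so $\theta_i^{n_i}=-1$. By \eqref{eq:mult},
\[
x_{d_i+l}=\omega_1\cdots\omega_{i-1}\,x_l=\Omega\,\theta_i\,x_l\qquad(0\le l<n_i).
\]
Let $g(z)=f(\Omega z)$, and let $g_1,\dots,g_s$ be the images of $g$. Applying \eqref{eq:eval} to $g$ gives
\begin{equation}\label{eq:rev}
f(x_{d_i+l})=g(\theta_ix_l)=g_i(\theta_ix_l)\qquad(0\le l<n_i).
\end{equation}

\begin{Thm}\label{thm:rev}
Let $\omega\in\R$ satisfy $\omega^{N/2}=-1$, and let $\deg f<n$. Then $\TFT_{\omega,n}(f)$ can be computed in place of $f$ with $n\log n+\mathcal{O}(n)$ additions and $\tfrac12n\log n+\mathcal{O}(n)$ multiplications. If $2$ is a unit, the transform can be inverted in place within the same bounds.
\end{Thm}

\begin{proof}
Replace $f(z)$ by $f(\Omega z)$, run \texttt{TwoSweeps}, and apply to each block $i$ a DWT with weight $\theta_i$. By \eqref{eq:rev}, cell $d_i+l$ then holds $f(x_{d_i+l})$. The first step costs at most $2n$ multiplications and is undone by the same step with $\Omega^{-1}$. The constants $\Omega=x_n$ and $\theta_i=x_{n-d_i}^{-1}$ are powers of $\omega$, so the remaining steps are counted and inverted exactly as in Theorem~\ref{thm:cyc}.
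\end{proof}

The rescalings in this proof contribute to the $\mathcal{O}(n)$ term for multiplications. Coxon's algorithm avoids them, and we do not claim to improve on his explicit lower-order terms.

\end{document}
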